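# How Many Random Bits Separate Adversarial and Nonstationary Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic policies are near-optimal for nonstationary bandits and useless for adversarial bandits. Chen, Yang and Zhang connected the two models through an oracle with switch budget $S$ and an environment with variation budget $V$. We ask where between the two models randomization becomes necessary, and how much is needed. Consider $K$ arms, $T$ periods, $1\le V\le T/K$ and $S\ge2$. With $b$ random bits in total, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{\sqrt{KT\,(S+2^{-b}V)},\ (KV)^{1/3}T^{2/3}\Big\}\Big)$$
whenever $2^bKV\le T$ or $KV^2\le ST$. The first condition always covers deterministic policies. For $S=1$, the deterministic rate is instead $\tilde\Theta(\sqrt{KT}+KV)$. For fixed $K$, both conditions can be dropped if a seed receives no credit for beating the oracle.

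## 1. Introduction

An agent in a multi-armed bandit problem must keep trying arms that look inferior. When rewards change over time, it also matters whether the timing of these trials can be predicted. The two standard models of changing rewards disagree on this point.

- **Adversarial bandit.** Rewards are arbitrary, and the benchmark is the best fixed arm. Every deterministic policy has linear regret, because the environment can assign reward zero to each arm it pulls.
- **Nonstationary bandit.** The mean rewards have total variation at most $V$, and the benchmark is the best arm in each period. Sliding-window UCB is deterministic and near-optimal (Cheung et al. 2019).

Chen et al. (2022) place both models in one family. Their *unified oracle* is the best arm sequence with at most $S$ constant segments. Up to logarithmic factors, they show that the minimax regret is
$$\rho=\min\big\{\sqrt{KST},\ (KV)^{1/3}T^{2/3}\big\},$$
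with a phase transition at $S^*=K^{-1/3}V^{2/3}T^{1/3}$. Their algorithm randomizes in every period.

One might expect randomization to be necessary exactly in the adversarial regime $S<S^*$. We show that for $S\ge2$ the boundary is at $S=V$, which can be far smaller than $S^*$.

### 1.1 Our Results

We allow the agent to draw one of $m=2^b$ deterministic policies at the start. The environment knows the list of policies but not the draw.

For $S\ge2$, this restriction adds $\sqrt{KVT/m}$ to the regret, under either condition in the abstract. Thus a deterministic agent pays as much for a unit of variation as for a switch of the oracle, and each random bit halves the variation she pays for.

| Switch budget | Unrestricted policies | Deterministic policies | Bits needed to attain $\tilde O(\rho)$ |
|---|---|---|---|
| $S=1$ | $\sqrt{KT}$ | $\sqrt{KT}+KV$ | none, if $KV^2\le T$ |
| $2\le S\le V$ | $\sqrt{KST}$ | $\sqrt{KVT}$ | $\log_2(V/S)$, if $KV^2\le ST$ |
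| $V\le S\le S^*$ | $\sqrt{KST}$ | $\sqrt{KST}$ | none |
| $S\ge S^*$ | $(KV)^{1/3}T^{2/3}$ | $(KV)^{1/3}T^{2/3}$ | none |

*Table 1. Minimax regret up to logarithmic factors, and bit counts up to $O(\log\log T)$.*

A single switch of the oracle can change the exponent. For $K=2$ and $V=\sqrt T$, the deterministic rate is $T^{1/2}$ at $S=1$ and $T^{3/4}$ at $S=2$. The unrestricted rate is $T^{1/2}$ in both cases.

When $mKV>T$ and $KV^2>ST$, our bounds on the usual regret need not match. For fixed $K$ and $2\le S\le V$, they still determine the number of bits within a factor of two, up to $O(\log\log T)$. For the positive part of each seed's regret and fixed $K$, the bounds match for all parameters.

### 1.2 Related Literature

The two rates in $\rho$ come from Auer et al. (2002) and Besbes et al. (2019). Zhang (2026) attains $\tilde O(\sqrt{KST})$ without knowing $S$, following progress by Qian and Wei (2026). Bubeck et al. (2019) bound static regret by the variation of the realized losses. These results place no limit on randomization.

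Online algorithms with few random bits go back to Reingold et al. (1994). Hubáček et al. (2016) study limited randomness in repeated games, and Filmus et al. (2024) study the price of determinism in bandit classification.

The closest general technique is that of Newman (1991), which samples a list of random tapes and takes a union bound over all inputs. Here it gives seeds of $O(\log T)$ bits. It does not benefit from small $V$, because noisy reward tables can be arbitrary even when their means are constant. To our knowledge, the trade-off between $S$, $V$ and $b$ is new, including the deterministic rates for $S<S^*$.

We use several existing ideas:

- the orthogonality condition of Blackwell (1956) and the gradient method of Zinkevich (2003);
- optimistic bonuses, as in EXP3.P (Auer et al. 2002);
- the sequential sampling scheme of Chromy (1979);
- paying for estimation error with a negative regret term, as in Agarwal et al. (2017);
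- hiding from a small set of seeds, as in the sampler lower bounds of Canetti et al. (1995).

## 2. Problem Formulation

Let $K\ge2$, $S\in[T]$ and $1\le V\le T/K$. For larger $V$, even unrestricted policies have linear regret against the dynamic oracle.

An instance consists of independent rewards $Y_{t,k}\in[0,1]$ whose means belong to
$$\mathcal L(V)=\Big\{\mu\in[0,1]^{T\times K}:\ \sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty\le V\Big\}.$$
In period $t$, the agent pulls $A_t$ and observes $Y_{t,A_t}$. Let $\mathcal O(S)$ be the maximum of $\sum_t\mu_{t,a_t}$ over arm sequences with at most $S-1$ switches. The regret of a policy $\pi$ is
$$R^\pi=\mathcal O(S)-\mathbb E\sum_t\mu_{t,A_t}.$$

An *$m$-seed policy* is a list $\pi_1,\dots,\pi_m$ of deterministic policies, one of which is drawn uniformly. The list may depend on $K,T,S,V$. Define
$$R_m=\inf_{\pi_1,\dots,\pi_m}\ \sup_{\text{instances}}\ \frac1m\sum_jR^{\pi_j},
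\qquad
R_m^+=\inf_{\pi_1,\dots,\pi_m}\ \sup_{\text{instances}}\ \frac1m\sum_j(R^{\pi_j})^+ .$$
The first quantity is the usual minimax regret, restricted to $m$ seeds. In the second, a seed that beats the oracle cannot offset one that falls behind. Clearly $R_m\le R_m^+$.

**Remark 1.** A deterministic policy may use the observed rewards in any way, including as a source of randomness. The lower bounds allow this, and the upper bounds do not require it.

Our bounds are stated in terms of
$$\Gamma_m=\begin{cases}\min\{KV,\ \sqrt{KVT/m}\},&S=1,\\[2pt] \sqrt{KVT/m},&S\ge2.\end{cases}$$
Throughout, $c$, $C$ and $O(\cdot)$ refer to absolute constants, which we do not optimize. We write $\mathrm{TV}(x)=\sum_t|x_{t+1}-x_t|$.

## 3. The Seeded Ladder Algorithm

An environment that knows all the seeds can steer each one. It may drive an arm's exploration rate down just when that seed's exploration times are unrepresentative. A union bound over all possible histories rules this out, but loses the dependence on $V$.

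Our algorithm estimates each arm from designated *probes*, whose times depend on the history only through the changes of a discrete *level*. Good performance multiplies the level by four, and poor performance divides it by two. Because of this asymmetry, every change of level contributes a negative term to the regret bound. That term pays for describing the change in a union bound. What remains to be described is the oracle's mean reward sequence, and this cost is shared among the $m$ seeds.

**Tapes.** Divide time into *frames* of $K$ periods. A random *tape* $\omega$ contains the following independent entries:

- for each frame, a uniform cyclic shift that assigns its $K$ periods to the $K$ arms;
- for each arm $k$ and each interval $I$ made of whole frames, a uniformly chosen frame of $I$;
- uniform variables for the splitters below.

Let $\tau(k,I)$ be the period assigned to $k$ in the chosen frame of $I$. It is uniform on $I$. Different arms never receive the same period, and the values for disjoint intervals are independent. Once the tape is fixed, the algorithm is deterministic.

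The periods between probes are allocated by $K-1$ copies of Chromy's rounding scheme.

> **Algorithm 1 (Splitter).** The inputs are $p_1,p_2,\ldots\in(0,1)$. Let $P_n=\sum_{i\le n}p_i$, let $\varphi_n=P_n-\lfloor P_n\rfloor$, and set $\epsilon_0=0$. At call $n$, start from $\epsilon_n=\epsilon_{n-1}$.
>
> 1. If $\lfloor P_n\rfloor=\lfloor P_{n-1}\rfloor$, set $\epsilon_n=1$ with probability $\beta_n=p_n/(1-\varphi_{n-1})$.
> 2. Otherwise, set $\epsilon_n=0$ with probability $\beta_n=(1-p_n)/\varphi_{n-1}$.
> 3. Output $a_n=\lfloor P_n\rfloor+\epsilon_n-\lfloor P_{n-1}\rfloor-\epsilon_{n-1}\in\{0,1\}$.

> **Algorithm 2 (Seeded Ladder).** The inputs are a tape, a rate $\lambda$, and a mode, either standard or static. Set $G=2^{15}$, $\theta=64G^2(\log T)/\lambda$ and $\eta=72/\theta$. Round observed rewards down to multiples of $1/T$.
>
> 1. **Start an epoch.** For every arm, set the level $q_k=2^{-10}/K$, the multiplier $u_k=1$ and the running score $s_k=0$. Open a *window* $I_k$ consisting of the next $L_k=\max\{K,1/q_k\}$ periods. Then perform Steps 2–5 in each period $t$.
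> 2. **Pull.** Put $w_k=q_ku_k$, $W=\sum_kw_k$ and $y_k=w_k-W/L_k$. If $t=\tau(k,I_k)$ for some $k$, pull $k$. This is a *probe*. Otherwise the period is *free*. In that case, for $k=1,\dots,K-1$ in turn, call splitter $k$ with input $y_k/(y_k+\dots+y_K)$. Stop at the first output 1 and pull that arm, or pull $K$ if there is none.
> 3. **Estimate.** Set $\hat Y_{t,k}=L_kY_{t,k}$ if $k$ was probed, and $\hat Y_{t,k}=0$ otherwise. With $\bar W=\max\{W,2^{-10}\}$, set the baseline $B_t=\sum_kw_k\hat Y_{t,k}/\bar W$.
> 4. **Update** each arm whose window ends at $t$. The window's score is
> $$r=\sum_{t'\in I_k}(\hat Y_{t',k}-B_{t'})+\lambda L_k^2+\chi .$$
> Replace $u_k$ by the projection of $u_k+\eta r$ onto $[1,13]$, and add $r$ to $s_k$. If $s_k\ge\theta$, *promote*: $q_k\gets4q_k$. If $s_k\le-\theta$, *demote*: $q_k\gets q_k/2$. After either event, reset $u_k=1$ and $s_k=0$. Open the next window, of length $L_k=\max\{K,1/q_k\}$.
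> 5. **Restart.** If $\sum_kq_k\ge1/32$, discard all open windows and start a new epoch.

In standard mode,
$$\chi=0,\qquad \lambda=\sqrt{\frac{\bar S+V/m}{KT}},\qquad \bar S=\min\{S,\lceil S^*\rceil\}.$$

Static mode is used only for $S=1$, with $\lambda=1/\sqrt{KT}$. For each arm and each length $L>K$, the first $\lceil V\rceil+1$ completed windows of that length receive $\chi=L$. The count runs over the whole horizon, and all other windows have $\chi=0$. These bonuses cover everything that the environment can hide from the probes of a fixed arm. They do not suffice for $S\ge2$, because they may be spent before the oracle starts using the arm.

### 3.1 Regret Analysis of Algorithm 2

**Theorem 1.** *There are $m$ tapes for which Algorithm 2, in the appropriate mode, gives*
$$R_m\le R_m^+\le C\log^2T\,\Big(\rho+\Gamma_m+\min\{KV,\ K\Gamma_m\}\Big).$$
*For $m=1$, every tape has this guarantee. For general $m$, independent random tapes have it with probability at least $1/2$, simultaneously for all instances.*

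The proof is in Appendix A. The tapes can be published, since only the index of the chosen tape needs to be secret. The last term is the cost of turning weights into individual pulls.

## 4. Lower Bound

**Theorem 2.** *For every $m\ge1$,*
$$R_m^+\ge c\,(\rho+\Gamma_m),\qquad R_m\ge c\,\big(\rho+\min\{\Gamma_m,\ KT/m\}\big).$$

The proof, in Appendix B, starts from an instance in which some arm is bad and therefore rarely pulled. We then make this arm the best one, except in the periods when a selected group of seeds would inspect it. The variation budget limits the number of hidden inspections. The term $KT/m$ appears because the other seeds might beat the oracle by avoiding those periods.

**Corollary 1.**

1. *If $mKV\le T$ or $KV^2\le ST$, then $R_m$ and $R_m^+$ are both $\tilde\Theta(\rho+\Gamma_m)$.*
2. *For fixed $K$ and all $m,S,V,T$, we have $R_m^+=\tilde\Theta(\rho+\Gamma_m)$.*
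3. *Let $2\le S\le V$. Regret $O(\rho\log^2T)$ is attainable with $m\ge K^2V/S$ seeds, and with $m\ge V/S$ seeds if $KV^2\le ST$. Conversely, for every $A\ge1$,*
$$R_m^+\le A\rho\ \Longrightarrow\ m\ge\frac{cV}{A^2S},\qquad
R_m\le A\rho\ \Longrightarrow\ m\ge\frac c{A^2}\min\Big\{\frac VS,\sqrt{\frac{KT}S}\Big\}.$$

*Proof.* If $mKV\le T$, then $KV\le\Gamma_m\le KT/m$. If $mKV>T$ and $KV^2\le ST$, then $\Gamma_m\le KV\le\rho$. In both cases Theorems 1 and 2 match. Part 2 is immediate. Part 3 follows because $S\le V\le S^*$ implies $\rho=\sqrt{KST}$. ∎

The last minimum equals $V/S$ when $KV^2\le ST$, and it is always at least $\sqrt{V/S}$. This gives the bit counts in Section 1.1.

## 5. Future Directions

The main remaining question concerns $R_m$ when $mKV>T$ and $KV^2>ST$. For fixed $K$, $S=2$ and $V$ of order $T$, the number of bits needed lies between about $\frac12\log_2T$ and $\log_2T$. The answer depends on whether some seeds can always profit from an attack on the others.

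It would also be useful to have explicit tapes for $m>1$, and to know what adaptation to an unknown $S$ costs when bits are limited.

## Appendix A. Proofs of Upper Bounds

In both modes $\lambda\ge1/\sqrt{KT}$. We may assume $\lambda\le1/K$ and $\theta\le T$, since otherwise the claimed bound exceeds $T$.

Rounding the rewards changes the regret by at most 1 and the variation by at most 1. From now on, $Y$ and $\mu\in\mathcal L(V+1)$ denote the rounded rewards and their means.

A subscript $t$ denotes the value in force during period $t$. Let $z_{t,k}$ indicate a probe of arm $k$. Windows still open at the horizon count as discarded. A *stage* of an arm is a maximal sequence of consecutive completed windows with no intervening promotion, demotion or restart. Let $M$ be the number of restarts.

Windows consist of whole frames, so weights are constant within frames. Since $\sum_kq_{t,k}<1/32$ and $1\le q_{t,k}L_{t,k}\le1+Kq_{t,k}$,
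$$W_t\le\tfrac12,\qquad \tfrac12w_{t,k}\le y_{t,k}\le w_{t,k},\qquad \sum_kw_{t,k}L_{t,k}\le26K. \tag{1}$$
Also, $w_{t,k}L_{t,k}\le13$ whenever $L_{t,k}>K$.

By (1), the baselines in a frame sum to at most $GK$. A window of length $L$ therefore has score at least $L(\lambda L-G)$, so a demotion requires $\lambda L<G$. It follows that, at all times,
$$L\le 2G/\lambda,\qquad q\ge\lambda/(2G),\qquad |r|\le3GL\le\theta/4. \tag{2}$$
A restart requires a promotion, which takes at least $\theta/(3G)$ periods. Hence $M+1=O(T/\theta)=O(\lambda T)$.

### A.1 The ladder

**Lemma 1.** *The following hold for every tape and every reward table.*

*(a) If a sequence of consecutive completed windows of one arm within one epoch meets $N$ stages, its total score is at most $C\theta\log T-\theta N/4$.*

*(b) In standard mode, $\theta M\le C\lambda KT$. In static mode, $\theta M\le C(\lambda KT+KV\log T)$.*

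*Proof.* (a) By (2), any consecutive part of a stage has total score in $[-\frac94\theta,\frac94\theta]$. Use this for the first and last stages.

Suppose that $n_+$ of the other stages end in promotion and $n_-$ in demotion. Levels lie in $[\lambda/(2G),1/32]$, so $2n_+-n_-\le C\log T$. These stages have total score at most
$$\theta\big(\tfrac54n_+-n_-\big)=\tfrac34\theta(2n_+-n_-)-\tfrac14\theta(n_++n_-).$$
Since $N\le n_++n_-+2$, the claim follows.

(b) Consider a consecutive part of a stage whose multiplier starts at $u_0$. Expanding $(u+\eta r-u^*)^2$ and telescoping gives, for every $u^*\in[1,13]$,
$$\sum\Big(ur+\frac\eta2r^2\Big)\ge u^*\sum r-\frac{(u^*-u_0)^2}{2\eta}.$$
The last fraction is at most $\theta$. Let $q$ be the stage's level, and let $\Delta q$ be the change of level at its end. We obtain the following lower bounds on $q\sum(ur+\eta r^2/2)$.

- For a whole stage ending in promotion, $u^*=13$ gives $12\theta q=4\theta\Delta q$.
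- For a whole stage ending in demotion, $u^*=u_0=1$ gives $-2\theta q=4\theta\Delta q$.
- For a whole stage ending in neither event, $u^*=u_0=1$ gives $-\theta q$.
- For any part of a stage, $u^*=1$ gives $-4\theta q\ge4\theta\Delta q-16\theta q$.

Take an epoch ending in a restart at time $t_1$. Let $t_0$ be the end of its last frame with $W<2^{-10}$. If there is no such frame, let $t_0$ be the time just before the epoch starts. The levels just after $t_0$ sum to $Q_0\le2^{-8}$, and those triggering the restart sum to $Q_1\ge1/32$.

Sum the bounds above over the windows completed in $(t_0,t_1]$, using the last bound for each arm's first stage. This gives
$$\sum\Big(wr+\frac\eta2qr^2\Big)\ge4\theta(Q_1-Q_0)-16\theta Q_0-\theta Q_1\ge\frac\theta{64}.$$

On $(t_0,t_1]$ we have $\bar W_t=W_t$, and hence $\sum_kw_{t,k}(\hat Y_{t,k}-B_t)=0$. Therefore
$$\sum wr\le\sum w(\lambda L^2+\chi)+CK.$$
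By (1), the term $CK$ covers the windows that straddle $t_0$ or are discarded at $t_1$.

Now sum over epochs. By (1) and (2), the totals of $w\lambda L^2$ and $\eta qr^2$ are $O(\lambda KT)$, and so is $KM$. In static mode, completed windows have at most $\log_2T$ different lengths exceeding $K$. Hence $\sum w\chi\le13K(\lceil V\rceil+1)\log_2T$. ∎

### A.2 Accuracy of the probes

A *run* consists of an arm and a sequence of adjacent intervals of equal length in $[T]$, each made of whole frames. A *plan* $P$ is a collection of $N(P)\ge0$ runs that are disjoint in time. For $x\in[0,1]^T$, define
$$F_\omega(P,x)=\sum_{(k,I)\in P}\Big(\sum_{t\in I}x_t-|I|\,x_{\tau(k,I)}-\lambda|I|^2\Big),$$
$$Z_\omega(x)=\max_P\Big\{F_\omega(P,x)-\frac\theta4N(P)\Big\}.$$
The empty plan shows that $Z_\omega(x)\ge0$.

**Lemma 2.** *With probability at least $3/4$, independent tapes $\omega_1,\dots,\omega_m$ satisfy*
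$$\sum_jZ_{\omega_j}(x)\le\frac\theta4\big(m+\mathrm{TV}(x)\big)\quad\text{for all }x\in[0,1]^T.$$
*For $m=1$, every tape satisfies this.*

*Proof.* For fixed $P$ and $x$, independence and Hoeffding's lemma give $\mathbb E e^{\lambda F_\omega(P,x)}\le1$. There are at most $T^{4N}$ plans with $N$ runs, and $\lambda\theta/4\ge5\log T$. Thus
$$\mathbb E e^{\lambda Z_\omega(x)}\le\sum_{N\ge0}T^{-N}\le2.$$

There are at most $2T^J$ binary sequences with $J$ jumps. By Markov's inequality, the claim fails for some binary sequence with probability at most
$$\sum_{J\ge0}2T^J\,2^m\,T^{-5(m+J)}\le\frac14.$$

For general $x$, let $x^h_t=\mathbb I(x_t>h)$. Then $x=\int_0^1x^h\,dh$ and $\mathrm{TV}(x)=\int_0^1\mathrm{TV}(x^h)\,dh$. The function $Z_\omega$ is a maximum of affine functions, so Jensen's inequality extends the claim to $x$.

Finally, an interval longer than $1/\lambda$ contributes at most zero to $F_\omega$. Any other interval contributes at most $1/\lambda$ times the variation of $x$ within it. So every tape satisfies $Z_\omega(x)\le\mathrm{TV}(x)/\lambda$. ∎

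### A.3 Earning the baseline

Call $X$ *$\sigma$-sub-Gaussian* if $\mathbb E e^{\gamma X}\le e^{\gamma^2\sigma^2/2}$ for all real $\gamma$. By Hölder's inequality, the parameters $\sigma$ add under summation, even for dependent variables.

**Lemma 3.** *Fix splitter inputs $p_1,\dots,p_N$ and numbers $g_n\in[-1,1]$, and let $v=1+\mathrm{TV}(g)$. Then $X=\sum_n(a_n-p_n)g_n$ always satisfies $|X|\le v$, and it is $2\sqrt v$-sub-Gaussian.*

*Proof.* Let $e_n=\sum_{i\le n}(a_i-p_i)=\epsilon_n-\varphi_n$. Put $d_n=g_n-g_{n+1}$, with $g_{N+1}=0$. Then $X=\sum_ne_nd_n$, so $|X|\le v$.

In both cases of Algorithm 1,
$$e_n=(1-\beta_n)e_{n-1}+\xi_n,$$
where $\xi_n$ is a martingale difference with $|\xi_n|\le1$ and conditional variance at most $\beta_n$. Consequently,
$$X=\sum_ic_i\xi_i,\qquad c_i=\sum_{n\ge i}d_n\prod_{i<l\le n}(1-\beta_l).$$
The coefficients are deterministic, and Abel summation gives $|c_i|\le2$. Moreover,
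$$\sum_i\beta_i|c_i|\le\sum_n|d_n|\sum_{i\le n}\beta_i\prod_{i<l\le n}(1-\beta_l)\le v.$$

For $|\gamma|\le1/2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives $\mathbb E e^{\gamma X}\le e^{2\gamma^2v}$. For $|\gamma|>1/2$, the same bound follows from $|X|\le v$. ∎

Let $\phi_t=W_t/\bar W_t\le1$. For the execution on tape $\omega$ and reward table $Y$, define
$$D_\omega(Y,\mu)=\sum_t\Big(\frac1{\bar W_t}\sum_kw_{t,k}L_{t,k}z_{t,k}\mu_{t,k}-\phi_t\mu_{t,A_t}\Big).$$

**Lemma 4.** *Every tape satisfies $D_\omega(Y,\mu)\le C(\lambda KT+KV)$. With probability at least $3/4$, independent tapes satisfy*
$$\frac1m\sum_jD_{\omega_j}(Y,\mu)^+\le C\Big(\lambda KT+\min\Big\{KV,\ K\sqrt{\frac{KVT\log T}m}\Big\}\Big).$$
*Both statements hold simultaneously for all rounded tables $Y$ and all $\mu\in\mathcal L(V+1)$.*

*Proof.* Put $V'=V+\lambda T$. In Steps 1–4, fix a rounded table $Y$ and any $\mu\in\mathcal L(V+2)$, so that only the tape is random.

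Let $p_t^k$ be the probability vector on arms $k,\dots,K$ that is proportional to $y_t$. Put $\bar\mu_t^k=\langle p_t^k,\mu_t\rangle$.

*Step 1: the weights move slowly.* Divide time into $O(T/\theta)$ stretches, each of length at most $\theta$ and contained in one epoch. The windows of one arm that end in a given stretch have total length at most $2\theta$. By (2), their scores satisfy $\sum|r|=O(\theta)$. So within the stretch, the arm changes level $O(1)$ times, and its gradient steps have total size $O(1)$.

Thus $\log w_{t,k}$ and $\log L_{t,k}$ have variation $O(1)$ on the stretch. Let $w_k^0$ be the arm's weight at the start of the stretch. By (1), both $w_{t,k}$ and $y_{t,k}$ are $\Theta(w_k^0)$ there and have variation $O(w_k^0)$. Hence $W_t$ and each $p_t^k$ have $\ell_1$-variation $O(1)$ per stretch, and $O(\lambda T)$ over the horizon. The same holds for $\phi_t$ and $1/\bar W_t$, which are Lipschitz functions of $W_t$.

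*Step 2: a decomposition.* Set
$$f_{t,k}=\frac{w_{t,k}L_{t,k}}{\bar W_t}\mu_{t,k}-\phi_t(\mu_{t,k}-\bar\mu_t^1).$$
The identity $\sum_ky_{t,k}(\mu_{t,k}-\bar\mu_t^1)=0$ implies $\sum_kf_{t,k}/L_{t,k}=\phi_t\bar\mu_t^1$. Therefore
$$D_\omega=\sum_k\sum_t\Big(z_{t,k}-\frac1{L_{t,k}}\Big)f_{t,k}-\sum_{t\text{ free}}\phi_t(\mu_{t,A_t}-\bar\mu_t^1). \tag{3}$$

*Step 3: the probes.* Extend $\mu$ constantly beyond $T$. Consider a window $I$ of arm $k$, with its full planned length. For $t\in I$, define $f^I_t$ as $f_{t,k}$ with all coefficients of $\mu_t$ frozen at their values in the first period of $I$. Put
$$X_{k,I}=f^I_{\tau(k,I)}-\frac1{|I|}\sum_{t\in I}f^I_t.$$
If $v(I)$ is the variation of $\mu$ within $I$, then
$$|X_{k,I}|\le C(1+wL)\min\{1,v(I)\}. \tag{4}$$

Let $\mathcal F_t$ be generated by the tape entries for frames and intervals that start by time $t$. The weights in period $t+1$ are $\mathcal F_t$-measurable. Conditionally on this information just before $I$ opens, $\tau(k,I)$ is uniform, so $X_{k,I}$ has mean zero.

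Replace $X_{k,I}$ by its conditional expectation at the stopping time when the window is completed or discarded. This changes nothing for completed windows. It preserves both (4) and the zero conditional mean.

The first sum in (3) differs from $\sum X_{k,I}$ by $O(\lambda KT)$, for the following reasons.

- Freezing has no effect on completed windows of length $K$.
- For longer completed windows, $wL\le13$, so Step 1 bounds the total error by $O(\lambda T)$ per arm.
- By (1), discarded windows contribute $O(K)$ per epoch.

For each arm, the terms with $|I|>K$ are martingale differences. Their predictable bounds (4) are $O(1)$ and sum to $O(V+M+1)=O(V')$. Their sum is therefore $O(V')$ in absolute value and, by Hoeffding's lemma, $O(\sqrt{V'})$-sub-Gaussian.

For $|I|=K$, first add the terms of all arms within each frame. By (1), this gives martingale differences bounded by $CK\min\{1,v(I)\}$. Their sum is $O(KV')$ in absolute value and $O(K\sqrt{V'})$-sub-Gaussian.

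*Step 4: the free periods.* Let $a_{t,k}$ be the output of splitter $k$. Its input is $p^k_{t,k}$. In a free period, telescoping along the splitters gives
$$\mu_{t,A_t}-\bar\mu_t^1=\sum_{k\text{ called at }t}(a_{t,k}-p^k_{t,k})(\mu_{t,k}-\bar\mu_t^{k+1}).$$

The weights use only probe rewards, so they do not depend on any splitter. Condition on the probe entries of the tape and on splitters $1,\dots,k-1$. Then the call times and inputs of splitter $k$ are fixed, and so are the numbers $\phi_t(\mu_{t,k}-\bar\mu_t^{k+1})$. By Step 1, these numbers have variation $O(V')$. Lemma 3 shows that this splitter's contribution is $O(V')$ in absolute value and $O(\sqrt{V'})$-sub-Gaussian.

Combining Steps 3 and 4 gives
$$D_\omega\le C\lambda KT+D^*_\omega,$$
where $|D^*_\omega|\le CKV'$ and $D^*_\omega$ is $CK\sqrt{V'}$-sub-Gaussian. This proves the first statement.

*Step 5: a union bound.* For $\gamma>0$, we have $\mathbb E e^{\gamma(D^*_\omega)^+}\le2e^{C\gamma^2K^2V'}$. There are at most $(T+1)^{2KT}$ pairs $(Y,\mu)$ whose entries are multiples of $1/T$. Apply Markov's inequality to the $m$ independent tapes, take a union bound, and optimize $\gamma$. With probability at least $3/4$, all such pairs with $\mu\in\mathcal L(V+2)$ satisfy
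$$\frac1m\sum_jD_{\omega_j}^+\le C\lambda KT+CK\sqrt{V'\Big(1+\frac{KT\log T}m\Big)}.$$

For fixed $\omega$ and $Y$, the function $D_\omega$ is linear in $\mu$, with coefficients of total absolute value $O(T)$. Rounding any $\mu\in\mathcal L(V+1)$ down to the grid thus changes $D_\omega$ by $O(1)$ and gives an element of $\mathcal L(V+2)$. So the bound extends to all $\mu\in\mathcal L(V+1)$.

Finally, $K\sqrt{V'}\le\sqrt{2KT}\le C\lambda KT$. If $V\le\lambda T$, the first statement already gives the second. Otherwise $V'\le2V$, and we take the better of the two bounds. ∎

### A.4 Proof of Theorem 1

Fix tapes satisfying Lemmas 2 and 4. Independent tapes do so with probability at least $1/2$. For $m=1$ every tape does, because the minimum in Lemma 4 is then of order $KV$.

Let $(a_t^*)$ attain $\mathcal O(\bar S)$, and put $x_t=\mu_{t,a_t^*}$. Then $\mathrm{TV}(x)\le V+\bar S$.

Consider one tape $\omega$. Cut the horizon at the restarts and at the switches of $a^*$, which gives at most $\bar S+M$ blocks. In each block, take the completed windows of the oracle's arm that lie entirely inside the block. Grouped by stage, these windows form a plan $P$. In each block, the uncovered periods belong to at most two windows of that arm.

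Define $\nu_t=L_{t,a_t^*}z_{t,a_t^*}(x_t-Y_{t,a_t^*})$. The definition of the score gives the identity
$$\sum_{t\text{ covered}}(x_t-B_t)=F_\omega(P,x)+\sum_P(r-\chi)+\sum_{t\text{ covered}}\nu_t.$$

By (2), the uncovered periods contribute at most $O(\theta)$ per block to $\sum(x_t-B_t)$ and to $\sum|\nu_t|$. Applying Lemma 1(a) in each block yields
$$\sum_t(x_t-B_t)\le F_\omega(P,x)-\frac\theta4N(P)-\sum_P\chi+C\theta(\bar S+M)\log T+\sum_t\nu_t. \tag{5}$$

Now take expectations over the rewards, with the tape fixed. The weights and probe indicators in period $t$ depend only on earlier rewards. Using also $\phi_t\le1$, we get
$$\mathbb E\sum_t\nu_t=0,\qquad \mathbb E\sum_t(B_t-\mu_{t,A_t})\le\mathbb E D_\omega(Y,\mu). \tag{6}$$

*Standard mode.* We first check that $\mathcal O(S)-\mathcal O(\bar S)\le C\rho$. This is trivial if $S=\bar S$. Otherwise, divide the horizon into $\bar S$ nearly equal intervals, and in each one play the arm that is best in its first period. This sequence loses at most $2(V+1)\lceil T/\bar S\rceil\le C\rho$ against the dynamic oracle.

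By (5), (6) and Lemma 1(b),
$$R^{\pi_j}\le Z_{\omega_j}(x)+\mathbb E D_{\omega_j}(Y,\mu)^++C(\theta\bar S+\lambda KT)\log T+C\rho.$$
The right side is nonnegative, so it also bounds $(R^{\pi_j})^+$. Average over $j$, apply Lemmas 2 and 4, and substitute $\lambda$ and $\theta$. Since $\sqrt{K\bar ST}\le\sqrt2\,\rho$,
$$\frac1m\sum_j(R^{\pi_j})^+\le C\log^2T\,\Big(\rho+\sqrt{\frac{KVT}m}+\min\Big\{KV,\ K\sqrt{\frac{KVT}m}\Big\}\Big). \tag{7}$$
This proves the theorem for $S\ge2$.

*Static mode.* Here $S=1$, so $P$ contains every completed window of the oracle's arm. Let $n_L$ be the number of these windows that have length $L$. They are disjoint, so
$$\sum_{|I|=L}\Big(\sum_{t\in I}x_t-Lx_{\tau(k,I)}\Big)\le L\min\{n_L,\ V+1\}.$$
For $L>K$, the right side is at most the total bonus $\chi$ on these windows. Hence
$$F_\omega(P,x)-\sum_P\chi\le K(V+1).$$

By (5), (6), Lemma 1(b) and the first statement of Lemma 4, every tape has regret at most
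$$C\log^2T\,\big(\sqrt{KT}+KV\big).$$
Choosing the better of this bound and (7) proves the theorem for $S=1$. ∎

## Appendix B. Proofs of Lower Bounds

*Proof of Theorem 2.* Fix an $m$-seed policy, and let $R$ be its worst-case value under the criterion in question.

Theorem 2 of Chen et al. (2022) states that, for $T\ge K\ge2$ and $V\le T/K$, every randomized policy has worst-case regret at least $c\rho$. Thus $R\ge c\rho>0$. It remains to prove the bounds involving $\Gamma_m$. Note that $\Gamma_m\le T$.

All instances below are noiseless. In the *base instance*, arm 1 always pays $1/2$ and the other arms pay 0. On average over the seeds, the other arms are pulled at most $2R$ times. Some arm $k\ne1$ is therefore pulled at most $n=4R/K$ times on average.

For $g\in[m]$, select the $g$ seeds that pull $k$ least often in the base instance. Let $U$ be the set of periods in which at least one of them pulls $k$. Then $|U|\le gn$.

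**Case 1: $n\le V/4$.** Take $g=\min\{m,\lfloor V/(4n)\rfloor\}$, so that $|U|\le V/4\le T/8$. Modify the base instance by letting arm $k$ pay 1 outside $U$. The variation is at most $2|U|\le V$.

By induction over time, each selected seed has the same history as in the base instance, and so earns at most $T/2$. The fixed arm $k$ earns $T-|U|$. Each selected seed thus has regret at least $T/4$, and every other seed has regret at least $-gn$.

For the positive-part criterion, this gives $R\ge gT/(4m)$. For the usual criterion, it gives
$$R\ge\frac{gT}{4m}-gn.$$
If $n>T/(8m)$, then $R>KT/(32m)$, which suffices for the usual criterion. In all remaining cases we have $R\ge gT/(8m)$.

If $g=m$, then $R\ge T/8$. Otherwise $g\ge V/(8n)=KV/(32R)$, and therefore
$$R^2\ge\frac{KVT}{256\,m}.$$
Either way, $R\ge c\Gamma_m$.

**Case 2: $n>V/4$.** Then $R>KV/16$, which settles $S=1$. Let $S\ge2$. We may assume $n\le T/16$, since otherwise $R\ge cT$. Take $g=1$ and
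$$\ell=\Big\lfloor\frac{VT}{16n}\Big\rfloor,\qquad\text{so that}\qquad \frac{VT}{32n}\le\ell\le\frac T4.$$
Among $\lfloor T/\ell\rfloor$ disjoint intervals of length $\ell$, some interval $I$ satisfies
$$|U\cap I|\le\frac{2n\ell}T\le\min\Big\{\frac V8,\frac\ell8\Big\}.$$

Modify the base instance as follows. From the first period of $I$ onward, arm $k$ pays 1, except that every arm pays 0 on $U\cap I$. The variation is at most $1+2|U\cap I|$. This is at most $V$, because $U\cap I$ is empty when $V<8$, and $1+V/4\le V$ otherwise.

The sequence that plays arm 1 before $I$ and arm $k$ from then on is optimal in every period. It has at most one switch, so no seed has negative regret. The selected seed follows its base history until the end of $I$, and loses at least $1/2$ in every period of $I\setminus U$. Under either criterion,
$$R\ge\frac{\ell}{4m}\ge\frac{KVT}{512\,mR}.$$
Hence $R\ge c\sqrt{KVT/m}$, which completes the proof. ∎
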